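# Generality's Price Is Speedup: Characterizing the Complexity Deficiencies of Machine-Learned Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A device that learns a large class of languages may be forced to learn slow programs for trivial ones. This paper determines when that happens. Consider any identifiable class that contains P and is closed under polynomial-time reductions. We prove a dichotomy. Either every learner of the class converges to a superpolynomial-time program on some finite or cofinite language, or a single learner converges on *every* language of the class to a program that is optimal, input by input, up to a polynomial. If the class has a complete set, the second alternative holds exactly when that set and its complement have p-optimal proof systems. In particular, every learner of NP is slow on some finite language if and only if there is no p-optimal propositional proof system. We also address three questions of Case, Chen, Jain, Merkle, and Royer. Every learner of the context-free languages converges, on some cofinite language, to a program that uses logarithmic workspace infinitely often. The corresponding statements for NP and BPP follow from the absence of optimal algorithms, but not, by any relativizing proof, from separation from P.

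*Key words:* Inductive inference; Speedup; Optimal proof systems; Self-reference

## 1 Introduction

Suppose a learning device $\mathbf M$ is fed the characteristic function of a language $L$ and must converge to a program deciding $L$. This is Gold's EX-identification [1]. Some device identifies the finite languages and outputs only table lookups. Some other device identifies all of NP. Can one device identify NP and still converge to a polynomial-time program whenever $L$ is finite?

Case, Chen, Jain, Merkle, and Royer [2] showed that the answer is negative if NP is replaced by a superpolynomial deterministic time class. Such a class can simulate the learner's conjectures and diagonalize against the fast ones. For NP, BPP, and the context-free languages, no such simulation is at hand. For these classes they gave sufficient conditions, rather than characterizations, under which a learned program wastes resources on any prescribed *finite* number of inputs [2, Corollaries 17–19]. They asked whether this quantifier can be improved. The question matters, since waste on finitely many inputs has no effect on asymptotic complexity.

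Our main result (Theorem 4 in §4) is a characterization. Call a program *optimal* if no other program for the same language beats it by more than a polynomial on any sequence of inputs. A language with no optimal program has an infinitely-often form of Blum speedup [3]. Let $\mathcal C\supseteq\mathrm P$ be identifiable and closed under polynomial-time many-one reductions. We show that *any learner of $\mathcal C$ that is efficient on the finite and cofinite languages can be turned into a learner of optimal programs for all of $\mathcal C$.* So speedup anywhere in $\mathcal C$, however hard the language that has it, forces every learner to be slow on a trivial language. If $\mathcal C$ has a complete set, speedup is the only possible cause. The theorem also covers behaviorally correct learning with a bounded number of anomalies [4].

The opening question turns out to be a central problem of proof complexity. Its answer is positive if and only if the propositional tautologies have a p-optimal proof system (Corollary 8). Krajíček and Pudlák [5] conjectured that they do not.

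The remaining sections treat the three questions from [2].

* For NP, the absence of a p-optimal proof system forces superpolynomially many computation paths on infinitely many inputs (Corollary 10). For BPP, speedup forces superlogarithmically many coin flips on infinitely many inputs (Corollary 11).
* Relative to an oracle with $\mathrm P\ne\mathrm{RP}$, both conclusions fail (Theorem 13). Under the hypotheses of [2], "finitely many inputs" is therefore the most that a relativizing proof can give.
* For the context-free languages the question is settled unconditionally. Workspace $\Omega(\log n)$ is forced on infinitely many inputs, and cannot be forced on almost all inputs (Theorem 15 and Proposition 18).

Zeugmann [6,7] studied the inference of fastest programs modulo recursive factors and operators, and in particular when their existence suffices for their inference. Theorem 4 answers the polynomial version of that question for closed classes with complete sets. Deficiencies of learners for all recursive functions were studied in [8]. The equivalence of p-optimal proof systems with optimal acceptors is due to Krajíček and Pudlák [5], Sadowski [9], and Messner [10], and rests on Levin's universal search [11]. It supplies the easier direction of our characterization, from proof systems to learners. Chen and Flum [12] give further equivalents, in terms of a bounded halting problem and a logic for P.

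The new direction goes from learners to optimal algorithms. The characterizations just cited start from one algorithm that is correct everywhere. A learner offers only a fast program for each finite set, and such a program need not know anything. A direct diagonalization would have to compute, from the learner's conjecture, a family of tautologies that is hard for it. This is the task of a *jump operator* [13], and Egidy [14] has an oracle with neither optimal proof systems nor recursive jump operators.

We avoid the task by giving the learner infinitely many finite languages. The $n$th language tests both the $n$th sound algorithm and the algorithm extracted from the learner's response to language $n+1$. If the learner is fast on all of them, its response to language $0$ simulates every sound algorithm. Infinitary self-reference of this kind goes back to Case [15], and chains of simulations built with the recursion theorem appear in Seiferas, Fischer, and Meyer [16].

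## 2 Conventions and notation

*Strings and languages.* We identify $\mathbb N$ with $\{0,1\}^*$, and a language with its characteristic function. The complement of $L$ is $\overline L$, and $L|_n$ is the sequence $L(0),\dots,L(n-1)$. The pairing bijection $\langle\cdot,\cdot\rangle$ and its inverses are linear-time computable. Polynomials have coefficients in $\mathbb N$. "Almost all" means "all but finitely many."

*Programs.* $\varphi_p$ is the partial function computed by deterministic multi-tape Turing machine $p$. Its run time is $\Phi_p(x)$, which is $\infty$ if it diverges. One can simulate $t$ steps of $p$ on $x$ in time polynomial in $|p|+|x|+t$. To *dovetail* a sequence of computations is to run the first $r$ of them for $r$ steps, for $r=1,2,\dots$.

A program $p$ is *fast* if, for some polynomial $q$, we have $\Phi_p(x)\le q(|x|)$ for almost all $x$. A program $p$ deciding $L$ is *optimal* if, for every $p'$ deciding $L$, there is a polynomial $q$ with
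$$\Phi_p(x)\le q\big(|x|+\Phi_{p'}(x)\big)\quad\text{for all }x .$$

*Limit computations.* $\varphi^*$ is an acceptable programming system for the partial functions computable from the halting problem. We call these functions *limit-computable*. Fix a total function $\alpha(e,n,s)$, computable in time polynomial in $|e|+|n|+s$, such that
$$\varphi^*_e(n){\downarrow}\ \Longrightarrow\ \alpha(e,n,s)=\varphi^*_e(n)\text{ for almost all }s. \tag{1}$$
To obtain $\alpha$, compute the successive approximations given by the Limit Lemma for $s$ steps in all, and return the last one completed, or $0$ if there is none (cf. [17]).

*Identification.* A *learner* $\mathbf M$ is a total computable map from finite sequences to programs. (A partial learner can be made total by listing its conjectures as they appear and repeating the latest one while waiting. This preserves all properties considered here.)

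$\mathbf M$ EX-*identifies* $L$ if the conjectures $\mathbf M(L|_n)$ converge to a program, written $\mathbf M(L)$, that decides $L$. For $\mathrm{EX}^*$, this program may err or diverge on finitely many inputs. $\mathbf M$ $\mathrm{BC}^m$-*identifies* $L$ if, for almost all $n$, the program $\mathbf M(L|_n)$ errs or diverges on at most $m$ inputs. A class is identified if all its members are. We say that $\mathbf M$ *weakly identifies* $\mathcal C$ if it $\mathrm{EX}^*$-identifies $\mathcal C$ or, for some $m$, $\mathrm{BC}^m$-identifies $\mathcal C$.

$\mathbf M$ is *deficient on* $L$ if $\mathbf M(L|_n)$ is fast for only finitely many $n$. If $\mathbf M$ converges on $L$, this says that its final program exceeds each polynomial time bound on infinitely many inputs.

*Closed classes.* A class $\mathcal C$ of recursive languages is *closed* if it contains P and is closed downward under polynomial-time many-one reductions. Completeness refers to these reductions. NP, coNP, BPP, BQP, and PSPACE are closed. They are also EX-identifiable, by enumeration of exponential-time programs [1]. If $\mathcal C$ is closed, $K\in\mathcal C$, $T\in\mathrm P$, and $h$ is polynomial-time computable, then $T\cap h^{-1}(K)\in\mathcal C$.

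*Proof systems.* A *proof system* for $A$ is a polynomial-time function $F$ with range $A$ [18]. It is *p-optimal* if, for each proof system $G$ for $A$, there is a polynomial-time $g$ with $F\circ g=G$. It is *optimal* if such a $g$ can always be found with polynomially bounded output length, with no restriction on its run time.

## 3 Simulation notions

We work with algorithms that certify non-membership and may otherwise run forever.

**Definition 1.** A *refuter* for $K$ is a program that halts on no member of $K$. For refuters $a$ and $b$, we write $a\preceq b$, and say that $b$ *simulates* $a$, if there is a polynomial $q$ with $\Phi_b(y)\le q(|y|+\Phi_a(y))$ whenever $a$ halts on $y$. A refuter for $K$ is *optimal* if it simulates every refuter for $K$. ◇

The relation $\preceq$ is transitive. Let $a\sqcup b$ be the program that runs $a$ and $b$ in parallel and halts when either does. If $a$ and $b$ are refuters for $K$, so is $a\sqcup b$, and it simulates both.

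Suppose $K$ is recursive. Its refuters form a nonempty $\Pi_1$ set, uniformly in a program deciding $K$. Each program deciding $K$ yields refuters for $K$ and for $\overline K$ that are essentially as quick as it is. Hence *running optimal refuters for $K$ and $\overline K$ in parallel gives an optimal program for $K$.*

Conversely, an optimal program $p$ for $K$ yields optimal refuters for $K$ and $\overline K$. Indeed, any refuter can be run in parallel with $p$ to give another program deciding $K$, and $p$ is at most polynomially slower than that program.

Let $K^\sharp=\{\langle y,z\rangle : y\in K,\ z\in\mathbb N\}$. The next lemma is known [5,9,10]. We include its proof in the form needed below.

**Lemma 2.** *Suppose $K\neq\mathbb N$ is recursive. Then $\overline K$ has a p-optimal proof system if and only if $K^\sharp$ has an optimal refuter.*

**Proof.** Fix $y_0\notin K$. For a refuter $a$ of $K^\sharp$, let $F_a(\langle y,z,1^t\rangle)=y$ if $\Phi_a(\langle y,z\rangle)\le t$. Let $F_a$ take the value $y_0$ on all other arguments. Then $F_a$ is a polynomial-time function with range contained in $\overline K$.

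Suppose $u$ is an optimal refuter. It halts on all non-members of $K^\sharp$, so $F_u$ is a proof system for $\overline K$. For any proof system $G$ for $\overline K$, let $a_G$ be the refuter that halts on $\langle y,z\rangle$ exactly when $G(z)=y$. As $a_G\preceq u$, there is a polynomial $q$ such that $u$ halts on $\langle G(z),z\rangle$ within $q(|z|)$ steps. So $z\mapsto\langle G(z),z,1^{q(|z|)}\rangle$ translates $G$ into $F_u$.

Suppose $F$ is p-optimal. On input $\langle y,z\rangle$, let $u$ dovetail the computations $F(\varphi_j(\langle y,z,1^t\rangle))$ over all $j$ and $t$, and halt when one returns $y$. This is a refuter for $K^\sharp$. For any refuter $a$, the disjoint union of $F_a$ and $F$ is a proof system for $\overline K$. So some polynomial-time program $j$ satisfies $F\circ\varphi_j=F_a$. Taking this $j$ and $t=\Phi_a(\langle y,z\rangle)$ shows that $a\preceq u$. □

The following lemma is the central step. It assumes nothing about the definability of $\preceq$.

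**Lemma 3 (Chain lemma).** *Suppose that:*

*(i) $S\subseteq\mathbb N$ is a nonempty $\Pi_1$ set and $\preceq$ is a transitive relation on $S$.*

*(ii) $\sqcup$ is computable and, for all $a,b\in S$, we have $a\sqcup b\in S$ and $a,b\preceq a\sqcup b$.*

*(iii) $c\colon\mathbb N^2\to S$ is total and limit-computable, and $\varphi^*_e(n)\preceq c(e,n)$ whenever $\varphi^*_e(n){\downarrow}\in S$.*

*Then $S$ has a $\preceq$-greatest element. One is limit-computable from indices for $S$, $\sqcup$, and $c$.*

**Proof.** Let $s_n=n$ if $n\in S$, and $s_n=\min S$ otherwise. This is a limit-computable enumeration of $S$. The recursion theorem for $\varphi^*$ gives, effectively in the indices, an $e$ such that for all $n$,
$$\varphi^*_e(n)=s_n\sqcup c(e,n+1).$$
Since $c$ is total with values in $S$, the right side is defined and lies in $S$. By (ii) and (iii), both $s_n\preceq c(e,n)$ and $c(e,n+1)\preceq c(e,n)$. Hence, for every $n$,
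$$s_n\preceq c(e,n)\preceq c(e,n-1)\preceq\dots\preceq c(e,0).$$
So $c(e,0)$ is greatest. □

The force of (iii) lies in totality: $c(e,n)$ must be produced whether or not $\varphi^*_e(n)$ converges. In our applications, totality comes from the generality of the learner.

## 4 Characterization theorems

**Theorem 4.** *Suppose $\mathcal C$ is closed and* EX-*identifiable. The following are equivalent.*

*(a) Some learner converges, on every $L\in\mathcal C$, to an optimal program for $L$.*

*(b) Some learner* EX-*identifies $\mathcal C$ and converges to a polynomial-time program on every $L\in\mathrm P$.*

*(c) Some learner weakly identifies $\mathcal C$ and is deficient on no finite or cofinite language.*

*If $\mathcal C$ has a complete set $K$, these are also equivalent to each of the following.*

*(d) Every language in $\mathcal C$ has an optimal program.*

*(e) Both $K$ and $\overline K$ have p-optimal proof systems.*

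**Theorem 5.** *Suppose $\mathcal C$ is closed and has a complete set $K$. The following are equivalent.*

*(a) Some learner* EX-*identifies $\mathcal C$ and converges to a polynomial-time program on every finite language.*

*(b) Some learner weakly identifies $\mathcal C$ and is deficient on no finite language.*

*(c) $\overline K$ has a p-optimal proof system.*

**Interpretation.** Condition (c) of Theorem 4 asks very little. It concerns only trivial languages, tolerates errors, and requires only that fast conjectures keep recurring. Condition (a) asks for the best possible program, up to polynomials, on every input of every language. For closed classes there is nothing in between.

The proofs have two steps. The first extracts from a learner a refuter that can be trusted.

**Lemma 6.** *Suppose $\mathbf M$ weakly identifies the closed class $\mathcal C$ and is deficient on no finite language. There is a limit-computable $\rho$ such that, whenever program $k$ decides a language $L\in\mathcal C$:*

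*(a) $\rho(k)$ is defined and is a refuter for $L$.*

*(b) If $L$ is finite, then $\rho(k)$ is fast.*

**Proof.** Let $m$ be the anomaly bound in the $\mathrm{BC}^m$ case, and let $m=0$ in the $\mathrm{EX}^*$ case. Put
$$L^+=\{\langle x,j\rangle : x\in L,\ j\le m\},\qquad p_n=\mathbf M(L^+|_n).$$
Then $L^+\in\mathcal C$, and $p_n$ is computable from $k$ and $n$.

*Terminology:* $p$ *clears* $x$ if $\varphi_p(\langle x,j\rangle){\downarrow}=0$ for all $j\le m$. A number $b$ is *safe* if no $p_n$ with $n\ge b$ clears any $x\in L$ with $x\ge b$.

A safe number exists. In the $\mathrm{BC}^m$ case, clearing a member of $L$ means making $m+1$ errors, and almost no conjecture does that. In the $\mathrm{EX}^*$ case, almost all $p_n$ equal one program that has finitely many errors. Safety is $\Pi_1$ uniformly in $k$, so the least safe $b$ is limit-computable from $k$.

Let $\rho(k)$ be the following program. On $x<b$ it diverges. On $x\ge b$ it dovetails, over all $n\ge b$, the test whether $p_n$ clears $x$, and halts when a test succeeds. Safety gives (a).

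If $L$ is finite, so is $L^+$. Since $\mathbf M$ identifies $L^+$ and is not deficient on it, some $p_n$ with $n\ge b$ is fast and is correct on almost all inputs. This one program clears almost every $x$ in polynomial time. That gives (b). □

The second step feeds these refuters to the chain lemma.

**Proposition 7.** *Suppose $\mathbf M$ weakly identifies the closed class $\mathcal C$ and is deficient on no finite language. Then every $K\in\mathcal C$ has an optimal refuter, and one is limit-computable from any program deciding $K$.*

**Proof.** Let $S$ be the set of refuters for $K$, with $\preceq$ and $\sqcup$ as in §3. Hypotheses (i) and (ii) of Lemma 3 hold. It remains to construct $c$, uniformly in a program deciding $K$.

For all $e$ and $n$, define
$$T_{e,n}=\{\langle y,1^t\rangle : \Phi_{\alpha(e,n,|y|+t)}(y)\le t\},\qquad L_{e,n}=\{\langle y,1^t\rangle\in T_{e,n} : y\in K\}.$$
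Thus $L_{e,n}$ records the occasions on which the current approximation to $\varphi^*_e(n)$ is caught halting on a member of $K$.

We have $T_{e,n}\in\mathrm P$, and so $L_{e,n}\in\mathcal C$, *whether or not $\varphi^*_e(n)$ is defined.* A program $k_{e,n}$ deciding $L_{e,n}$ can be found effectively. By Lemma 6(a), $r_{e,n}=\rho(k_{e,n})$ is always defined and is a refuter for $L_{e,n}$.

Let $c(e,n)$ be the program that, on input $y$, dovetails the following over $t=0,1,2,\dots$:

> If $\langle y,1^t\rangle\in T_{e,n}$, run $r_{e,n}$ on $\langle y,1^t\rangle$.

It halts as soon as one of these runs of $r_{e,n}$ halts. The function $c$ is total and limit-computable.

*Claim 1: $c(e,n)\in S$.* *Proof:* If it halts on $y$, then some $\langle y,1^t\rangle$ lies in $T_{e,n}$ but not in $L_{e,n}$. So $y\notin K$.

*Claim 2: If $\varphi^*_e(n){\downarrow}=a\in S$, then $a\preceq c(e,n)$.* *Proof:* By (1), there is an $s_0$ with $\alpha(e,n,s)=a$ for all $s\ge s_0$. Since $a$ halts on no member of $K$, each $\langle y,1^t\rangle\in L_{e,n}$ has $|y|+t<s_0$. Thus $L_{e,n}$ is finite, and $r_{e,n}$ is fast by Lemma 6(b).

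Choose $t_0\ge s_0$ and a polynomial $q$ such that $r_{e,n}$ halts on $\langle y,1^t\rangle$ within $q(|y|+t)$ steps, for all $y$ and all $t\ge t_0$. Suppose $a$ halts on $y$, and take $t=t_0+\Phi_a(y)$. Then $\langle y,1^t\rangle\in T_{e,n}$. So $c(e,n)$ halts on $y$ in time polynomial in $|y|+t$, which proves the claim.

The claims give hypothesis (iii), and Lemma 3 completes the proof. □

**Proof (of Theorem 5).** (a)⇒(b) is immediate. For (b)⇒(c), apply Proposition 7 to $K^\sharp\in\mathcal C$ and then use Lemma 2. Here $K\ne\emptyset,\mathbb N$, because every set in P reduces to $K$.

(c)⇒(a). By Lemma 2, $K^\sharp$ has an optimal refuter $u$. It has the following property.

(∗) *If $h$ is polynomial-time computable and $L=h^{-1}(K)$ is in* P, *then $u$ halts on $\langle h(x),x\rangle$ in time polynomial in $|x|$ for all $x\notin L$.*

Indeed, $u$ simulates the refuter that halts on $\langle y,x\rangle$, in polynomial time, exactly when $y=h(x)$ and $x\notin L$.

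Let $h_0,h_1,\dots$ effectively list the polynomial-time functions. On $L\in\mathcal C$, identification by enumeration converges to the least $i$ with $L=h_i^{-1}(K)$. For the current $i$, conjecture the program that, on input $x$, runs in parallel a fixed decision procedure for $K$ on $h_i(x)$ and $u$ on $\langle h_i(x),x\rangle$. It answers $0$ if $u$ halts first. The final program decides $L$. If $L$ is finite, it runs in polynomial time by (∗). □

**Proof (of Theorem 4).** (a)⇒(b)⇒(c) and (a)⇒(d) are immediate.

(c)⇒(a). Let $\mathbf M$ witness (c). Exchange $0$ and $1$ both in the data given to $\mathbf M$ and in the outputs of its conjectures. The resulting learner weakly identifies the closed class $\{\overline L : L\in\mathcal C\}$ and is deficient on no finite language.

Apply Proposition 7 to both learners. From a program $k$ deciding $L\in\mathcal C$, we can limit-compute optimal refuters for $L$ and $\overline L$, and hence an optimal program for $L$. Let $e$ be such that this program is $\varphi^*_e(k)$. Let $\mathbf N$ EX-identify $\mathcal C$, and set
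$$\mathbf M'(\sigma)=\alpha(e,\mathbf N(\sigma),|\sigma|).$$
By (1), on each $L\in\mathcal C$ the learner $\mathbf M'$ converges to $\varphi^*_e(\mathbf N(L))$.

(d)⇒(e). An optimal program for $K^\sharp$ gives optimal refuters for $K^\sharp$ and for its complement $(\overline K)^\sharp$. Apply Lemma 2 to each.

(e)⇒(b). Use the learner from the proof of Theorem 5, but let its conjectures run optimal refuters for $K^\sharp$ and $(\overline K)^\sharp$ in parallel on $\langle h_i(x),x\rangle$. For $L\in\mathrm P$, property (∗) bounds the run time on non-members. The same property for $\overline K$ bounds it on members. □

Let TAUT, SAT, and QBF denote the sets of tautologies, satisfiable formulas, and true quantified Boolean formulas.

**Corollary 8.** *In each statement, "learner of" may refer to any one of* EX, $\mathrm{EX}^*$, *and* $\mathrm{BC}^m$.

*(a) Every learner of* NP *is deficient on some finite language if and only if* TAUT *has no p-optimal proof system.*

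*(b) Every learner of* NP *is deficient on some cofinite language if and only if* SAT *has no p-optimal proof system.*

*(c) Every learner of* PSPACE *is deficient on some finite language if and only if* QBF *has no p-optimal proof system.*

**Proof.** Apply Theorem 5 to NP, coNP, and PSPACE, taking $K$ to be the complement of TAUT, SAT, and QBF, respectively. For (b), exchange $0$ and $1$ as above. □

**Remark 9.** If TAUT has a p-optimal proof system, then UP has a complete set [19] and some logic captures polynomial time on all finite structures [12]. The failure of either consequence therefore makes every learner of NP deficient on a finite language. By comparison, the *information* deficiency of [2, Corollary 11] requires only $\mathrm P\ne\mathrm{NP}$. ◇

## 5 Infinitely often results for NP and BPP

Corollaries 18 and 19 of [2] concern learners that output polynomial-time nondeterministic or probabilistic programs. For such a program $i$, let $\mathrm{Paths}_i(x)$ be the number of its computation paths on $x$. Let $\mathrm{Flips}_i(x)$ be the largest number of coin flips on any one path. For $\delta\in(\frac12,1)$, *$\delta$-confident* identification counts an answer as correct when it is given with probability at least $\delta$.

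**Corollary 10.** *(a) Suppose* TAUT *has no p-optimal proof system, and $\mathbf M$ weakly identifies* NP *by polynomial-time nondeterministic programs. Then there is a finite $L$ such that, for almost all $n$ and every polynomial $q$, infinitely many $x$ satisfy $\mathrm{Paths}_{\mathbf M(L|_n)}(x)>q(|x|)$.*

*(b) Suppose* TAUT *has a p-optimal proof system. Then some learner $\mathrm{BC}^0$-identifies* NP *by polynomial-time nondeterministic programs and, on each finite language, almost all of its conjectures have just one path on almost all inputs.*

**Proof.** *Part (a).* Replace each conjecture by a deterministic program that searches its computation tree. If the number of paths is polynomially bounded on almost all inputs, the new program is fast. Apply Corollary 8(a).

*Part (b).* Take $K=\overline{\mathrm{TAUT}}$, with $u$ and $h_i$ as in the proof of Theorem 5. The $n$th conjecture runs $u$ on $\langle h_i(x),x\rangle$ for $(|x|+2)^n$ steps and rejects if $u$ halts. Otherwise it runs a fixed NP machine for $K$ on $h_i(x)$. Now apply (∗). □

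**Corollary 11.** *Suppose some language in* BPP *has no optimal program, and $\mathbf M$ $\delta$-confidently $\mathrm{EX}^*$-identifies* BPP. *Then there is a finite $L$ such that, for every $k$, infinitely many $x$ satisfy $\mathrm{Flips}_{\mathbf M(L)}(x)>k\log|x|$.*

**Proof.** Replace each conjecture by a deterministic program that searches its computation tree and returns the more probable answer. If the conclusion fails, the new learner $\mathrm{EX}^*$-identifies BPP and is deficient on no finite language. BPP is closed under complement, so Proposition 7 then gives an optimal program for each of its members. □

If TAUT has no optimal proof system, as is also conjectured [5], the slow inputs fill long intervals.

**Theorem 12.** *Suppose* TAUT *has no optimal proof system and $\mathbf M$ $\mathrm{EX}^*$-identifies* NP. *Then there is a finite $L$ such that, for each polynomial $q$, there are infinitely many $\ell$ with*
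$$\Phi_{\mathbf M(L)}(x)>q(|x|)\quad\text{for every $x$ with }\ell\le|x|\le q(\ell).$$

**Proof.** Let $K=\overline{\mathrm{TAUT}}$, and let $S$ be the set of refuters for $K^\sharp$. Put
$$\mathrm{cost}_a(y)=\min_z\big(|z|+\Phi_a(\langle y,z\rangle)\big).$$
Write $a\sqsubseteq b$ if, for some polynomial $q$, we have $\mathrm{cost}_b(y)\le q(|y|+\mathrm{cost}_a(y))$ whenever $\mathrm{cost}_a(y)$ is finite. Hypotheses (i) and (ii) of Lemma 3 hold for $\sqsubseteq$.

If $u$ were $\sqsubseteq$-greatest then, in the notation of Lemma 2, $a_G\sqsubseteq u$ for every proof system $G$ for TAUT. This would make $F_u$ an optimal proof system. So it suffices to assume that the conclusion fails and to construct a function $c$ satisfying (iii).

Let $R_{e,n}(y,z,\ell)$ say that $|y|,|z|\le\ell$ and $\Phi_{\alpha(e,n,\ell)}(\langle y,z\rangle)\le\ell$. The language
$$L_{e,n}=\{x : (\exists y,z)[R_{e,n}(y,z,|x|)\text{ and }y\in K]\}$$
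is in NP. From $e$ and $n$, limit-compute $p=\mathbf M(L_{e,n})$ and a bound $b$ such that $p$ outputs $0$ on no member $x\ge b$ of $L_{e,n}$. Let $c(e,n)$ halt on $\langle y,\langle z,x\rangle\rangle$ exactly when $x\ge b$, $R_{e,n}(y,z,|x|)$ holds, and $\varphi_p(x)=0$. These conditions imply $x\notin L_{e,n}$, and hence $y\notin K$. So $c(e,n)\in S$.

Suppose $\varphi^*_e(n){\downarrow}=a\in S$. Then $L_{e,n}$ is finite. By our assumption, there are $q$ and $\ell_0$ such that each $\ell\ge\ell_0$ has an $x_\ell$ with $\ell\le|x_\ell|\le q(\ell)$ and $\Phi_p(x_\ell)\le q(|x_\ell|)$. After increasing $\ell_0$, we also have $x_\ell\ge b$, $\varphi_p(x_\ell)=0$, and $\alpha(e,n,|x_\ell|)=a$.

Given $y$ of finite $a$-cost, let $z$ attain that cost and put $\ell=\ell_0+|y|+\mathrm{cost}_a(y)$. Then $c(e,n)$ halts on $\langle y,\langle z,x_\ell\rangle\rangle$. Both the length of this input and the run time are polynomial in $\ell$. Thus $a\sqsubseteq c(e,n)$. □

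The hypotheses in [2] are just $\mathrm P\ne\mathrm{NP}$ and $\mathrm P\ne\mathrm{BPP}$. The next theorem shows that no relativizing argument gets infinitely many bad inputs from these. Its doubly exponential spacing follows an idea of [19].

**Theorem 13.** *There is a recursive oracle relative to which $\mathrm P\ne\mathrm{RP}$ (so $\mathrm P\ne\mathrm{NP}$ and $\mathrm P\ne\mathrm{BPP}$) and the following holds. Some learner* EX-*identifies* NP *by polynomial-time nondeterministic programs, and for each $\delta$ some learner $\delta$-confidently* EX-*identifies* BPP. *On every finite language, the final programs of these learners run deterministically on almost all inputs.*

**Proof.** Let $t_k=2^{2^k}$. Let $Q_0,Q_1,\dots$ be always-halting oracle machines that present PSPACE relative to every oracle. We may assume that $Q_i$ uses space at most $\max(2,|x|)^{2^i}$, queries included. For $i\ge0$ and $k\ge1$, the *code word* $\kappa(i,k)$ is $1^{i+1}$ padded with zeros to length $t_{i+k+1}$.

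Given $H\subseteq0\{0,1\}^*$, form $O(H)$ by adding code words to $H$ according to the rule
$$\kappa(i,k)\in O(H)\iff Q_i^{O(H)}\text{ accepts some $x$ with }t_{k-1}<|x|\le t_k .$$
The computations on the right query only words of length at most $t_{i+k}$. So $O(H)$ is well defined, and up to any given length it depends only on $H$ up to that length.

*The learners.* Suppose $O=O(H)$ is recursive and $L\in\mathrm{NP}^O$. By enumeration, a learner can converge to a polynomial-time nondeterministic program $p$ for $L$, and to an $i$ such that $Q_i^O$ decides $L$. Its conjecture, on input $x$ with $t_{k-1}<|x|\le t_k$, rejects if $\kappa(i,k)\notin O$ and otherwise runs $p$. On inputs of length at most $2$ it just runs $p$.

Since $t_k<|x|^2$, the query has polynomial length. The program decides $L$. If $L$ is finite, it calls $p$ on only finitely many inputs. The same construction works for $\mathrm{BPP}^O$. There we may increase $\delta$ to a rational below $1$, and the enumeration discards a clocked probabilistic program once it fails to be $\delta$-confidently correct on some datum.

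*The separation.* We build $H$ in stages so that
$$B=\{u : (\exists v)[\,|v|=|u|\text{ and }0uv\in O\,]\}$$
lies in $\mathrm{RP}^O-\mathrm P^O$. Stage $j$ defeats the $j$th deterministic oracle machine $D_j$, which has time bound $n^j+j$. Let $H$ be the finite set built so far.

Choose $n$ large, with $2n+1$ above all lengths frozen so far, and put $N=\max(n^j+j,2n+1)$. The set $\Gamma$ of code words of length at most $N$ has size $O((\log\log N)^2)$. Hence $W=2^{|\Gamma|}$ is $n^{o(1)}$. Choose $U\subseteq\{0,1\}^n$ of size $W+1$. Let $Z$ consist of all queries made by $D_j^{H\cup G}(u)$, for $u\in U$ and $G\subseteq\Gamma$. For large $n$,
$$|Z|\le(W+1)WN<2^{n-1}.$$

For $u\in U$, let $H_u=H\cup\{0uv : |v|=n,\ 0uv\notin Z\}$. There are distinct $u,u'\in U$ for which $O(H_u)$ and $O(H_{u'})$ meet $\Gamma$ in the same set $G$. Both oracles agree with $H\cup G$ on $Z$, so $D_j$ gives the same answer on $u$ under both. But $u\in B$ under the first oracle, and $u\notin B$ under the second. Replace $H$ by whichever of $H_u$ and $H_{u'}$ makes $D_j$ wrong, and freeze all lengths up to $N$.

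The construction is effective. For each word $u$, either no $v$ or more than half of all $v$ are witnesses. So $B\in\mathrm{RP}^O-\mathrm P^O$. □

**Remark 14.** We leave open a characterization of when learners of NP must be slow on *almost all* inputs. We also do not know whether Corollary 10(b) holds with EX in place of $\mathrm{BC}^0$. By Theorem 5 it does if the conjectures on infinite languages need not run in polynomial time. ◇

## 6 Negative, unconditional results for the context-free languages

In this section machines have a read-only, two-way input tape with endmarkers, and $\Phi^{\mathrm{WS}}_p(x)$ is the workspace used by $p$ on $x$. A *memory state* consists of the control state, the work tape contents, and the work head positions. The last memory state of a computation determines its answer. For each $p$ there is a constant $d_p$ such that a computation in workspace $s$ passes through at most $d_p^{\,s+1}$ distinct memory states.

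Let $\mathcal{CF}$ be the class of context-free languages over $\{0,1\}$. For $k\ge1$, let $w_k=(0^k1)^k$.

**Theorem 15.** *Suppose $\mathbf M$ $\mathrm{EX}^*$-identifies $\mathcal{CF}$. Then there are a cofinite $L$ and an $\varepsilon>0$ such that, for almost all $m$,*
$$\Phi^{\mathrm{WS}}_{\mathbf M(L)}(w_m)\ge\varepsilon\log|w_m| .$$

The proof is a delayed diagonalization. A pushdown automaton need not simulate the conjecture on the word where it diagonalizes. If the conjecture uses little space, its answer on that word is determined by its answer on a much shorter one. We use Minsky's coding of counter machines [20] and a variant of the invalid-computation languages of Hartmanis [21].

A *marked machine* $R$ is a deterministic, non-halting counter machine, started with empty counters, some of whose instructions are marked. Each instruction is an increment, a zero test, or a decrement guarded by a zero test. Code the counter values $n_1,n_2,\dots$ after $j$ steps by $r_j=2^{n_1}3^{n_2}\cdots$. Let $\gamma\ge2$ bound the primes used, so that $r_j\le\gamma^j$.

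For $k\ge1$, let $\tau(k)$ be the largest $j\le k/2$ such that $r_0,\dots,r_j\le k$. Then
$$j\le\tau(k)\le k\quad\text{whenever }k\ge\gamma^j. \tag{2}$$
Define
$$L_R=\{0,1\}^*-\{w_k : R\text{ is at a marked instruction after }\tau(k)\text{ steps}\}.$$
A program deciding $L_R$ can be computed from $R$.

**Lemma 16.** *$L_R$ is context-free.*

**Proof.** A word is different from every $w_k$ exactly when it is outside $(0^+1)^+$, or has two adjacent blocks of zeros of different lengths, or has a number of ones different from the length of its first block. These words form a context-free language. It therefore suffices to give a pushdown automaton that accepts $w_k$ exactly when $w_k\in L_R$. Its behavior on other words is irrelevant.

The automaton keeps $r_j$ in unary on its stack, and the current instruction in its control. It simulates one step on two blocks. On the first block it does one of the following, where $\pi$ is the relevant prime.

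* To multiply by $\pi$, it pops once after every $\pi$ zeros.
* To divide by $\pi$, it pops $\pi$ times per zero.
* To test divisibility by $\pi$, it pops once per zero and counts the pops modulo $\pi$.

Once the stack is empty, it pushes once for each remaining zero of the block. This leaves $k-r_{j+1}$ on the stack. On the second block it pops once per zero until the stack is empty, and then pushes once per remaining zero. This leaves $r_{j+1}$. Only then does it update the instruction.

If the first block ends with a nonempty stack, then $r_{j+1}>k$. In that case the automaton keeps its current instruction and skips the rest of the input. At the end of $w_k$, its control thus holds the instruction reached after $\tau(k)$ steps. It accepts if that instruction is unmarked. □

The next lemma is an instance of the $n\to n+n!$ method of Stearns, Hartmanis, and Lewis [22].

**Lemma 17.** *Suppose $p$ accepts $w_m$ using fewer than $m$ distinct memory states. Then $p$ accepts $w_k$ for each $k\ge m$ with $k\equiv m\pmod{m!}$.*

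**Proof.** Restricted to those memory states, $p$ is a deterministic two-way finite automaton with fewer than $m$ states. We show that if this automaton accepts $xu^my$, with $u$ nonempty, then it accepts $xu^ky$. The lemma follows by applying this $m$ times with $u=0$, and then once with $u=0^k1$.

Compare the two runs one visit to the middle factor at a time. Consider a visit to $u^m$ that enters from the left; the other case is symmetric. If the visit ends by halting or by leaving to the left, the same visit occurs in $u^k$.

Otherwise the visit crosses $u^m$. For each $i\le m$, consider the last moment in the visit at which the head enters the $i$th copy of $u$ from the left. Two of these moments, for copies $i<i'$, have the same state. Between them the head stays within copies $i,\dots,m$. On the infinite tape $uuu\cdots$, the run therefore repeats this movement forever, shifted each time by $i'-i$ copies. So, for $j>m$, the state in which it first enters copy $j$ depends only on $j$ modulo $i'-i$. Since $i'-i$ divides $k-m$, the automaton leaves $u^k$ on the right in the same state as it leaves $u^m$. □

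**Proof (of Theorem 15).** Counter machines simulate Turing machines effectively. By the recursion theorem, we may therefore describe a marked machine $R$ that has access to its own text. In particular, $R$ knows $\gamma$ and can decide $L=L_R$. It runs through stages $n=0,1,\dots$. Exactly the instructions of its attack routine are marked.

*Stage $n$.* Compute $p=\mathbf M(L|_n)$. Look for the least $m$, with $1\le m\le n$, such that $(p,m)$ has not yet been attacked and $p$ accepts $w_m$ within $n$ steps using fewer than $m$ memory states. If there is one, attack $(p,m)$.

*Attack on $(p,m)$.* By simulating $R$ from its start, find the number $j$ of steps after which the present attack began. Put $k=m+\gamma^j\cdot m!$. Count down from $k$, and end the attack.

The simulation in an attack concerns an event that has already occurred, so every stage ends. By Lemma 16, $L\in\mathcal{CF}$. Hence $\mathbf M$ converges on $L$ to a program $p_0$ that has finitely many errors.

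*Claim 1: If $(p,m)$ is attacked, then $p$ errs on $w_k$ for some $k\ge m$.* *Proof:* Take $j$ and $k$ as in the attack. For every $i$ with $j\le i\le k$, $R$ is at a marked instruction after $i$ steps. By (2), $w_k\notin L$. By Lemma 17, $p$ accepts $w_k$.

*Claim 2: There are only finitely many attacks.* *Proof:* Programs other than $p_0$ are considered at only finitely many stages. Infinitely many attacks on $p_0$ would involve unboundedly large $m$. By Claim 1, $p_0$ would then have infinitely many errors.

By Claim 2, $R$ eventually stays at unmarked instructions. Since $\tau(k)\to\infty$, the language $L$ is cofinite. So $p_0$ accepts $w_m$ for almost all $m$.

If $p_0$ accepts $w_m$ using fewer than $m$ memory states, then $(p_0,m)$ is eventually attacked. By Claim 2 this happens for only finitely many $m$. For almost all $m$, the workspace $s$ of $p_0$ on $w_m$ therefore satisfies $d_{p_0}^{\,s+1}\ge m$. As $|w_m|=m(m+1)$, the theorem follows. □

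The quantifier in Theorem 15 cannot be raised to almost all inputs, and its bound cannot be raised without separating LOGSPACE from P.

**Proposition 18.** *(a) Some learner* EX-*identifies $\mathcal{CF}$ using only programs that need no workspace on inputs from $0^*$.*

*(b) If $\mathcal{CF}\subseteq\mathrm{LOGSPACE}$, some learner* EX-*identifies $\mathcal{CF}$ using only programs with workspace $O(\log|x|)$.*

**Proof.** *Part (a).* Identify a grammar $G$ by enumeration. By the effective form of Parikh's theorem [23], a finite automaton for $L(G)\cap0^*$ can be computed from $G$. Conjecture the program that runs this automaton and switches to a general parser for $G$ only if it sees a $1$.

*Part (b).* Use identification by enumeration over programs clocked to halt within logarithmic space. □
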